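\documentclass[a4paper,aps,amsmath,amssymb,10pt,onecolumn]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{The crossover at $T\sim\kappa^{-5/3}$ in $\kappa$-step replica symmetry breaking\\
of the zero-field SK-model, and uniqueness of the solution above it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Parisi's equations with $\kappa$ steps of replica symmetry breaking for the zero-field
SK-model at temperatures $0\le T\le T_0$. Here $T_0<T_C=1$ is arbitrary, and constants depend on
it. We prove that the equations have exactly one solution with strictly ordered parameters
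whenever $T\kappa^{5/3}$ exceeds a constant. For the optimal solutions we determine the height and
the width of every step up to constant factors, uniformly in $\kappa$ and $T$, including $T=0$.
Consequently the limits $T\to0$ and $\kappa\to\infty$ do not commute: the break point is of order
$\min(1,T\kappa^{5/3})$, the largest block sizes merge into a continuum if and only if
$T\kappa^{5/3}\to\infty$, and the entropy changes sign at $T$ of order $\kappa^{-5/3}$. The main
tool is a quantity which is almost conserved from one level of the hierarchy to the next.
Uniqueness below the crossover is not proved.
\end{abstract}

\maketitle

\section{Introduction}

The free energy of the Sherrington-Kirkpatrick (SK) model \cite{SK} is the limit of Parisi's
approximations with $\kappa$ steps of replica symmetry breaking (RSB)
\cite{Parisi,Guerra,Talagrand}. Much is now known about the limit. The order function is unique
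\cite{AC1}, the variational formula extends to $T=0$ \cite{AC2}, and no finite $\kappa$ is exact
there \cite{ACZ}. In zero field, Lopatto \cite{Lopatto} has proved continuous RSB for all
$0<T<1$, and Chen \cite{Chen} has proved it at $T=0$.

The finite-step equations, which are the ones solved in many computations, are less well
understood. The Parisi functional is convex in the overlap distribution, but the distributions
with $\kappa+1$ atoms do not form a convex set. A root of the gradient therefore need not be the
optimum, and convexity gives no bound on the number of roots. Such questions are most pressing at
low temperatures. Schmidt and Oppermann \cite{SO} carried a root search to $\kappa=200$ at $T=0$.
They saw the largest block size parameters stay apart on a logarithmic scale, although these
parameters merge at any fixed $T>0$, and they measured the exponent $5/3$ for the
non-equilibrium susceptibility. Discrete spectra at both ends of the hierarchy, and a scaling
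theory in $T$ and $\kappa$, were obtained numerically in \cite{OSS,OS}. The analytical work on
these regimes consists of an expansion near $T_C$ \cite{JK} and of Pankov's scaling ansatz at
$\kappa=\infty$ \cite{Pankov}.

In the present work we analyze the finite-step equations rigorously, in zero field and for
$T\le T_0<1$. The line $T\sim\kappa^{-5/3}$ turns out to divide the $(T,\kappa)$ plane. For
$T\ge C\kappa^{-5/3}$ there is exactly one root with strictly ordered parameters, so that it is
the optimum. Below this line we control the optimal roots, and we show that their upper levels are
discrete and stay a finite distance from marginal stability. Down to temperatures exponentially
small in $\kappa$, every strictly ordered root gives the free energy with error $O(\kappa^{-4})$.

We use one substantial result from the literature, the covariance inequality of \cite{Lopatto}.
We turn it into an estimate which is uniform on all scales, and then derive a recursion for the
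step sizes with an almost conserved quantity. There is a close analogy with least-squares
approximation by linear splines with free knots, where the optimal knot density \cite{BS} and
uniqueness for many knots \cite{BCSW} are classical. Here the function to be approximated is
itself unknown, depends on all the knots, and becomes singular as $T\to0$.

Section II states the equations and the inequality of \cite{Lopatto}. The recursion is derived in
section III. Section IV contains the scaling laws (Theorems \ref{t1} and \ref{t2}), and section V
the proof of uniqueness (Theorem \ref{t3}).

\section{The equations at finite $\kappa$}

Fix $T_0\in(0,1)$ and let $0\le T=1/\beta\le T_0$. The constants $c,C$, and those implied by
$\lesssim$ and $\asymp$, depend on $T_0$ but not on $T$, $\kappa$ or the level. We number the
parameters as in \cite{SO},
\begin{equation}
0=q_{\kappa+2}<q_{\kappa+1}<\dots<q_1<1,\qquad 0=a_{\kappa+1}<a_\kappa<\dots<a_1<a_0=\beta,
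\label{order}
\end{equation}
except that $q_1=1$ at $T=0$. Let $\gamma=a_j$ on the plateau $I_j=[q_{j+1},q_j)$ and
$\gamma=\beta$ on $[q_1,1)$. The order function $q(a,T)$ is the inverse of $\gamma$. We put
\[
\Delta_j=q_j-q_{j+1},\qquad L_j=1-q_{j+1},\qquad \ep_j=\Delta_j/L_j .
\]
The free energy at order $\kappa$ is $-\cP$, where
\begin{equation}
\cP=u(0,0)-\frac12\int_0^1t\gamma\,dt,\qquad u_t+\frac12\left(u_{xx}+\gamma u_x^2\right)=0,
\qquad u(1,x)=T\log2\cosh\beta x ,
\end{equation}
with $u(1,x)=|x|$ at $T=0$. The infimum $\cP_\infty$ over all orders is exact
\cite{Talagrand,AC2}.

Write $u_k=\partial_x^ku$ and $\omega=1-u_1^2$. Let $dX=\gamma u_1dt+dW$ with $X_0=0$, let $p$ be
the density of $X_t$, and let $\cL=\partial_t+\frac12\partial_x^2+\gamma u_1\partial_x$. The
average of a function at $(t,X_t)$ is denoted by $\av\cdot$. With $\Gamma=\av{u_1^2}$ and
$h=\Gamma-t$, the first variation is $\delta\cP=\frac12\int h\,\delta\gamma$. The gradient of $\cP$
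therefore vanishes exactly when
\begin{equation}
h(q_j)=0\quad(1\le j\le\kappa+1),\qquad \int_{I_j}h\,dt=0\quad(1\le j\le\kappa).\label{eqs}
\end{equation}
A \emph{solution} is a set of parameters obeying (\ref{order}) and (\ref{eqs}). An \emph{optimum}
is a minimizer of $\cP$ when equalities are allowed in (\ref{order}).

By It\^o's formula $u_1(t,X_t)$ is a martingale and $Z:=\Gamma'=\av{u_2^2}$. With
$w=\av{u_2^3}$ we have, inside each plateau,
\begin{equation}
\begin{gathered}
\av{u_2}'=-\gamma Z,\qquad Z'=\av{u_3^2}-2\gamma w,\qquad
w'=3\av{u_2u_3^2}-3\gamma\av{u_2^4},\\
A:=Z''=\mathcal A(t,\gamma),\qquad
\mathcal A(t,a)=\av{u_4^2}-12a\av{u_2u_3^2}+6a^2\av{u_2^4}.
\end{gathered}\label{ito}
\end{equation}
The number $\lambda_j=Z(q_j)-1$ measures the replicon instability at level $j$. The
non-equilibrium susceptibility is $\chi=\av{u_2}(q_1-)$. For a solution at $T>0$ it equals
$\beta(1-q_1)$.

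Write $p=e^{\gamma u-V}$ and define
\[
z=-\frac{u_3}{2u_2},\qquad Q=z_x-\gamma u_2,\qquad v=V_x+z-\gamma u_1,\qquad \phi=\frac{Z'}{2Z}.
\]
Let $\rho$ be the probability measure on $x\ge0$ proportional to $u_2^2p\,dx$. The following is
a rescaled form of Propositions 3.1, 4.1, 5.1, Lemma 5.5 and Eq.~(1.15) of \cite{Lopatto}.

\begin{proposition}[Lopatto]
Let $T>0$, let $0\le\gamma\le\beta$ be a nondecreasing step function, and let $t$ lie inside a
plateau where $\gamma>0$. For $x\ge0$ one has $u_2>0$, $Q\ge0$, $V_{xx}\ge1/t$ and
$V_{xxx}\le0$. Moreover
$\phi'-(\E_\rho Q)\phi\ge\frac12\mathrm{Cov}_\rho(2z^2-\gamma u_2,\;v^2-v_x+z^2+z_x)$.
\end{proposition}

The second argument of the covariance is $v^2-V_{xx}+(z^2+\gamma u_2)$, and
$(z^2+\gamma u_2)_x=2zQ$. All summands of both arguments are thus nondecreasing on $x\ge0$, and
\begin{equation}
\phi'-(\E_\rho Q)\phi\ge\mathrm{Cov}_\rho(z^2,v^2)>0.\label{cov}
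\end{equation}
The sign conditions and (\ref{cov}) extend to $\gamma(t)=0$ and to $T=0$. To see this, raise the
lowest plateau slightly, smooth the terminal condition, and pass to the limit in the Cole-Hopf
formulas. Fatou's lemma applies to the covariance written as a double integral.

We need three more consequences. On $x\ge0$ the function $u_2-\gamma\omega$ has derivative
$-2u_2(z-\gamma u_1)\le0$ and vanishes at infinity, while $p_x\le\gamma u_1p$. Hence
\begin{equation}
u_2\ge\gamma\omega,\qquad \omega^{1/2}p\ \text{ is nonincreasing on }x\ge0.\label{mono}
\end{equation}
An integration by parts now gives
$\av{u_2(1-3u_1^2)}=\av{(u_1\omega)_x}\ge-\gamma\av{u_1^2\omega}\ge-\av{u_1^2u_2}$. This says
$\av{u_2\omega}\ge\av{u_2}/2$, and therefore
\begin{equation}
Z\ge\tfrac12\gamma^2(1-\Gamma).\label{Zlow}
\end{equation}
At the top of the continuous solution this inequality appears in \cite{Chen}. Finally, the density
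of $\rho$ has logarithmic derivative $-v-3z$, and $\phi=\E_\rho(2z^2-\gamma u_2)$. Integrating
$z_x$ by parts, we get
\begin{equation}
\E_\rho Q=\E_\rho(zv+z^2)+\phi\ge\E_\rho z^2+\phi.\label{EQ}
\end{equation}
On $(q_1,1)$ we have $Q=0$, so $Z'\le-\av{u_3^2}/2$ there.

\section{Recursion from level to level}

\subsection{Bounds which hold on every scale}

\begin{lemma}\label{shape}
For a solution, all $\lambda_j$ are positive. Each $I_j$ contains a point where $Z'=0$ and $Z<1$,
and $Z$ decreases before this point and increases after it. For $j\le\kappa$, $h$ is first
positive and then negative on $I_j$. Furthermore
\[
\int_{I_j}|h|\le2\Delta_j^2\min(\lambda_j,\lambda_{j+1}),\qquad a_j\le2L_j^{-1/2},\qquad
T^2\le1-q_1\le T,
\]
where $\lambda_{\kappa+2}$ is omitted, as is $\lambda_1$ at $T=0$.
\end{lemma}

\begin{proof}
By (\ref{cov}), $Z'$ has at most one zero inside a plateau, and it crosses upwards. For
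$j\le\kappa$, (\ref{eqs}) forces an interior zero of $h$, hence two of $h'$. This gives the shape.
It also gives $-\lambda_j\Delta_j\le h\le\lambda_{j+1}\Delta_j$, which bounds $\int|h|$ because
$\int h=0$. On $I_{\kappa+1}$, $h$ is strictly convex and vanishes at both ends, and $Z'(0)=0$.
The assertions for this plateau follow.

Integrating (\ref{Zlow}) over $I_j$ and using (\ref{eqs}) gives
$\Delta_j\ge a_j^2\Delta_jL_j/4$. Since $\av{u_2}$ is nonincreasing, $\chi\le Z(0)^{1/2}<1$.
For $T>0$ we also have $1<Z(q_1)=\beta^2\av{\omega^2}\le\beta^2(1-q_1)$.
\end{proof}

The natural time scale at $t\le q_1$ is
\[
\ell(t)=q_1-t+T^2 .
\]
For a solution $\ell\le1-t$, $\ell(0)\ge3/4$ and $\gamma\le2\ell^{-1/2}$ on $[0,q_1)$. The next
lemma does not use (\ref{eqs}).

\begin{lemma}\label{scale}
Let $\gamma$ be a nondecreasing step function which equals $\beta$ on $[q_1,1)$. Suppose that
$1/2\le\ell(0)\le2$ and $\gamma\le C_0\ell^{-1/2}$ on $[0,q_1)$. Then for $0<t<q_1$, with constants
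depending on $C_0$, $k\ge2$ and $R$,
\begin{gather}
|u_k|\lesssim\ell^{(1-k)/2}\omega^{3/4},\qquad \omega\lesssim e^{-c|x|/\sqrt\ell},\qquad
u_2\asymp\ell^{-1/2}\ \text{ for }|x|\le R\sqrt\ell,\label{s1}\\
1-\Gamma\asymp\av{\omega^{3/4}}\asymp\mathbb P(|X_t|\le\sqrt\ell)
\asymp\ell^{1/2}\av{u_2}\asymp\ell Z\asymp\ell^{3/2}w,\label{s2}\\
p\gtrsim(1-\Gamma)/\sqrt{t\ell}\ \text{ for }|x|\le R\sqrt{t\ell}.\label{s3}
\end{gather}
\end{lemma}

\begin{proof}
Measure times in units of $\ell(t)$ and fields in units of $\sqrt{\ell(t)}$. On the interval from
$t$ to $\min(t+\ell/2,q_1)$, the function $u_1$ solves a viscous Burgers equation with bounded
coefficient, and $|u_1|\le1$. Either the interval has length $1/2$, or it ends with the datum
$\tanh\beta x$, which then has bounded derivatives. Parabolic regularity gives
$|u_k|\lesssim\ell^{(1-k)/2}$.

Next, $u_1(t,x)=\E_{t,x}\tanh\beta X_{q_1}$, with the sign function at $T=0$. The total drift
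after time $t$ is at most $2C_0\sqrt\ell$. This gives the exponential bound on $\omega$, and also
$\omega\ge c_R$ for $|x|\le R\sqrt\ell$. Since $u_2$ is nonincreasing on $x\ge0$ and
$\int_x^\infty u_2=1-u_1$, the lower bound on $u_2$ follows. The Landau-Kolmogorov inequality for
$1-u_1$ on $[x,\infty)$ supplies the factor $\omega^{3/4}$.

Write $\omega^{3/4}p=\omega^{1/4}\cdot\omega^{1/2}p$ and sum over intervals of length
$\sqrt\ell$. By (\ref{mono}),
$\av{\omega^{3/4}}\lesssim\mathbb P(|X_t|\le\sqrt\ell)\lesssim\av\omega=1-\Gamma$. This proves
(\ref{s2}). In particular $|(\log(1-\Gamma))'|\lesssim1/\ell$, so $1-\Gamma$ changes by a bounded
factor when $\ell$ does. Finally, (\ref{s3}) is the Gaussian lower bound for a diffusion with
bounded drift, applied from time $0$ if $t\le\ell(t)$, and from time $t-\ell(t)$ otherwise.
\end{proof}

\begin{lemma}\label{ratio}
For a solution, $\ell(t)\asymp1-t$ when $t\le q_2$, $L_j\asymp L_{j-1}$ when $j\ge2$, and
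$\chi\asymp\sqrt{L_1}$.
\end{lemma}

\begin{proof}
By (\ref{s2}) and (\ref{eqs}), $\Delta_1=\int_{I_1}Z\gtrsim\Delta_1L_1/\ell(q_2)$. This is the first
claim. It implies $\av{u_2}(q_{j+1})\asymp\sqrt{L_j}$ for $j\ge1$. Also
$|(\log\av{u_2})'|\lesssim\gamma\ell^{-1/2}$, whose integral over $I_j$ is at most
$2a_j\sqrt{L_j}\le4$. So $\av{u_2}$ changes by a bounded factor across each plateau.
\end{proof}

Call a time \emph{regular} if $t\le q_2$, or if $t\in I_1$ and $\ell(t)\ge\ell(q_2)/2$. The lower
half of $I_1$ is always regular. If $\ep_1$ is small, then all of $I_1$ is regular and
$L_1\asymp T^2$. At regular times in $I_j$ we have $\ell\asymp1-\Gamma\asymp L_j$, $Z\asymp1$ and
$w\asymp\ell^{-1/2}$.

A \emph{moment} is the average of a monomial $P=u_{k_1}\cdots u_{k_n}$ with $n\ge2$ and all
$k_i\ge2$. At regular times
\begin{equation}
|\av P|\lesssim[P]:=\ell^{\,1-\sum_i(k_i-1)/2}.\label{size}
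\end{equation}
Moments are continuous in $t$. By It\^o's formula their derivatives inside a plateau are
combinations of moments with coefficients polynomial in $\gamma$, and each derivative costs a
factor $1/\ell$.

\begin{lemma}\label{nondeg}
There are $c>0$ and $0<t_0<1-T_0$ with the following property. At a regular time of a solution,
$|Z'|\le c/\ell$ implies $A\ge c/\ell^2$. If $t\ge t_0$, it also implies $\E_\rho Q\ge c/\ell$.
\end{lemma}

\begin{proof}
We start with small times. Put $t_1=(1-T_0)/4$. On $x>0$ the function $-u_3$ is nonnegative,
vanishes at $0$, and satisfies $\cL(-u_3)=3\gamma u_2u_3\le0$. At time $2t_1$ its integral over a
fixed interval $[1,R]$ is bounded below, by (\ref{s1}). The diffusion started from $x\le1$ at time
$t\le t_1$ and killed at $0$ has density $\gtrsim x$ on that interval. Hence $-u_3(t,x)\gtrsim x$
and $|u_4(t,0)|\gtrsim1$. Since $\av{u_3^2}\lesssim t$, formula (\ref{ito}) gives $A\gtrsim1$ for
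$t\le t_0$, if $t_0$ is small.

Let $t\ge t_0$, and use units in which $\ell=1$. The density of $\rho$ is bounded below on compact
sets, by (\ref{s1}) and (\ref{s3}). The function $u_2$ falls by a fixed amount over a bounded
interval, so $\E_\rho z^2\gtrsim1$. For small $|\phi|$, (\ref{EQ}) gives $\E_\rho Q\gtrsim1$.

Now $u_2^2Q=(u_3^2-u_2u_4)/2-\gamma u_2^3=O(\omega^{3/2})$. Thus $\E_\rho Q\lesssim1$, and a fixed
interval $[0,R]$ carries half of this expectation. As $Q$ and $Q_x$ are bounded on $[0,R+1]$, there
is a fixed $b>0$ with $\int_b^{R+1}Q\,dx\gtrsim1$. Both $z$ and $v$ vanish at $0$ and have
derivative at least $Q$. Pairs of points from $[0,b]$ and $[R+1,R+2]$ therefore contribute a fixed
positive amount to $\mathrm{Cov}_\rho(z^2,v^2)$. By (\ref{cov}), $A\ge2Z\phi'\gtrsim1$ when
$|\phi|$ is small.
\end{proof}

\subsection{Neighbouring plateaus and the almost conserved quantity}

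Parametrize $I_j$ by $t=q_{j+1}+s\Delta_j$. On each plateau $h$ obeys three homogeneous linear
conditions. For $j\le\kappa$ they are (\ref{eqs}), and for $j=\kappa+1$ they are
$h(0)=h''(0)=h(q_{\kappa+1})=0$. No nonzero quadratic satisfies them. So there are fixed bounded
kernels $B_k$, one set for each case, such that
\begin{equation}
h^{(k)}(s)=\Delta_j^{3-k}\int_0^1B_k(s,s')A(s')\,ds',\qquad k=0,1,2.\label{peano}
\end{equation}
In particular, integration by parts gives for $j\le\kappa$
\begin{equation}
\lambda_j=\Delta_j^2\int_0^1s^2(1-s)A\,ds,\qquad
\lambda_{j+1}=\Delta_j^2\int_0^1s(1-s)^2A\,ds,\qquad \int_0^1s(1-s)Z'\,ds=0,\label{ends}
\end{equation}
and on the lowest plateau $\lambda_{\kappa+1}=\frac12\Delta_{\kappa+1}^2\int_0^1(1-s^2)A\,ds$.

Since $Z'$ vanishes somewhere in $I_j$, we have $|Z'|\lesssim\ep_j/L_j$ on a plateau with small
$\ep_j$. By Lemma \ref{nondeg} there is $\ep_*>0$ such that $\ep_j\le\ep_*$ implies
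$A\asymp L_j^{-2}$ throughout $I_j$. We call such a plateau \emph{fine}. The formulas above show
that the $\lambda$'s at its ends are $\asymp\ep_j^2$.

\begin{lemma}\label{neigh}
For a solution, $\ep_j\ge\eta>0$ implies $\int_{I_j}|h|\ge c_\eta L_j^2$. For $2\le j\le\kappa+1$,
\[
\lambda_j\asymp\ep_j^2\asymp\ep_{j-1}^2,\qquad a_{j-1}-a_j\asymp\ep_jL_j^{-1/2}.
\]
\end{lemma}

\begin{proof}
Measure $t$ and $h$ in units of $L_j$. On the lower half of $I_j$, $h''''$ is bounded and
$|h''|+|h'''|\ge c$ by Lemma \ref{nondeg}. Interpolation between $\|h\|_1$ and
$\|h''''\|_\infty$ gives the first claim. By Lemma \ref{shape}, the $\lambda$'s at the ends of a
plateau which is not fine are then bounded below. For $j\ge2$, $\lambda_j$ is also bounded above.
So $\lambda_j$ is comparable to $\ep^2$ for each of the two adjacent plateaus.

By (\ref{ito}),
\begin{equation}
2w(q_j)(a_{j-1}-a_j)=Z'(q_j-)-Z'(q_j+).\label{jump}
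\end{equation}
Both $Z'(q_j-)$ and $-Z'(q_j+)$ are positive and $O(\ep_j/L_j)$. By (\ref{cov}), $\phi$ increases
after the minimum of $Z$ in $I_j$. Hence $2\Delta_j\phi(q_j-)\ge\log(1+\lambda_j)$, and so
$Z'(q_j-)\gtrsim\ep_j/L_j$.
\end{proof}

This comparison loses a constant factor at each level. To remove the loss we introduce functions
of the moments alone, which are therefore continuous across the steps:
\[
\hat\gamma=\frac{\av{u_3^2}}{2w},\qquad \hat A=\mathcal A(t,\hat\gamma),\qquad
U=(\hat Aw^2)^{1/5},\qquad \nu=(\hat A^2/w)^{1/5}.
\]
On a fine plateau $\hat\gamma-\gamma=Z'/2w$ gives $\hat A=A(1+O(\ep_j))$. After decreasing $\ep_*$,
we have $\nu\asymp\ell^{-7/10}$ there, and
\[
J_j:=\int_{I_j}\nu\,dt\asymp\ep_jL_j^{3/10}.
\]

\begin{lemma}\label{inv}
If the plateaus of a solution which appear below are fine, then
\begin{equation}
\log\frac{J_{j+1}}{J_j}=O(\ep_j^2)\quad(j<\kappa),\qquad
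\log\frac{2J_{\kappa+1}}{J_\kappa}=O(\ep_\kappa).\label{cons}
\end{equation}
There is $\eta>0$ such that, if $\ep_i\le\eta$, then all plateaus with $j\ge i$ are fine and
satisfy $\ep_jL_j^{3/10}\asymp\ep_iL_i^{3/10}$.
\end{lemma}

\begin{proof}
Take a fine plateau with $j\le\kappa$, midpoint $\bar t$ and width $\Delta$. We divide each
quantity by its natural power of $L_j$, so that $\Delta=\ep_j$. Formulas (\ref{ito}) contain the
identity
\[
\partial_a\mathcal A(t,\gamma)=-4w'.
\]
Also $\hat\gamma'=(Z'/2w)'=A/2w+O(\Delta)$. Hence $\hat A'=A'-2Aw'/w+O(\Delta)$, that is,
\begin{equation}
(\log U)'=\frac{A'}{5A}+O(\Delta).\label{U}
\end{equation}
The last equation in (\ref{ends}) gives $Z'(\bar t)=O(\Delta^2)$, so
$\hat A(\bar t)=A(\bar t)+O(\Delta^2)$. The first two weights in (\ref{ends}) have mass $1/12$ and
centres $\frac12\pm\frac1{10}$. At the upper and lower end we thus find
\[
12\lambda=\Delta^2\hat A(\bar t)\exp\Big(\pm\frac{\Delta A'}{10A}(\bar t)+O(\Delta^2)\Big).
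\]
By (\ref{U}), $U$ changes by the same exponential between $\bar t$ and that end. Since
$\hat A/U=\nu^2$, we get
\[
12\lambda/U=J_j^2\,(1+O(\ep_j^2))\qquad\text{at both ends of }I_j.
\]
At the upper end of the lowest plateau, $12\lambda/U=4J_{\kappa+1}^2(1+O(\ep_{\kappa+1}))$.
Adjacent plateaus share the value of $\lambda/U$, which proves (\ref{cons}).

Suppose that $\ep_i\le\eta$, and that the plateaus $i\le k\le j$ are fine with $J_k\le2J_i$. Then
$\ep_k\le C\eta(L_i/L_k)^{3/10}$. For small $\eta$, Lemma \ref{neigh} shows that $I_{j+1}$ is fine
as well. Since $\ep_k=(L_k-L_{k-1})/L_k$, comparison with an integral gives
$\sum_{k=i}^j\ep_k^2\le C\eta$. By (\ref{cons}), $|\log(J_{j+1}/J_i)|\le C\eta$, apart from the
factor $2$ at the last plateau. This closes the induction.
\end{proof}

\subsection{Linear response}

Let $P$ be a polynomial in the $u_k$. Put $\psi(r,x)=\E_{r,x}P(t,X_t)$ and
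$F^s(r,x)=\E_{r,x}u_1^2(s,X_s)$. A variation $g$ of $\gamma$ changes $u(r,\cdot)$ by
$\delta u=\frac12\int_r^1F^sg(ds)$, and it changes the drift by $gu_1+\gamma\,\delta u_x$.
Duhamel's formula gives $\delta\av P(t)=\int k_P(t,s)g(ds)$, where
\begin{equation}
k_P(t,s)=\frac12\int_0^{s\wedge t}\gamma\av{\psi_xF^s_x}\,dr+
\begin{cases}\av{u_1\psi_x}(s),&s<t,\\[2pt]
\frac12\sum_i\av{(\partial P/\partial u_i)\,\partial_x^iF^s}(t),&s>t.\end{cases}\label{k}
\end{equation}
For $P=u_1^2$ we denote the kernel by $K$. It is symmetric, and the second variation of $\cP$ is
half of $\cH(g)=\iint K\,gg$. For any nondecreasing step function,
\begin{equation}
|K(s,t)|\le3\av{u_2}(s\wedge t).\label{K0}
\end{equation}
Indeed, $F^t_x$ and $u_2$ solve the same linear equation, so $|F_x^t|\le2u_2$. Moreover
$0\le1-F^t\le\omega$, so It\^o's isometry gives $\int_0^s\av{(F_x^t)^2}dr\le\av\omega(s)$ for
$s\le t$. It remains to use the monotonicity of $\gamma$ and $\gamma\omega\le u_2$. The resulting
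bounds on the variations of $\Gamma$ and $\cP$ pass to $T=0$ by smoothing the terminal condition.

\section{Results}

The dependence on the level and on temperature enters through the single variable
\[
n_j=j+\kappa T^{3/5}.
\]

\begin{theorem}\label{t1}
For $\kappa\ge1$ and $0\le T\le T_0$ an optimum exists, and every optimum is a solution. It
satisfies $\chi\asymp T+\kappa^{-5/3}$, $q_{\kappa+1}\asymp1/\kappa$ and, for $1\le j\le\kappa$,
\begin{equation}
1-q_{j+1}\asymp\Big(\frac{n_j}\kappa\Big)^{10/3},\qquad
q_j-q_{j+1}\asymp\frac{n_j^{7/3}}{\kappa^{10/3}},\qquad
a_j-a_{j+1}\asymp\frac{\kappa^{5/3}}{n_j^{8/3}},\qquad
\lambda_{j+1}\asymp\frac1{n_j^2}.\label{laws}
\end{equation}
For fixed $m\ge1$ and $\kappa\to\infty$, uniformly in $T\le T_0$,
\begin{equation}
\frac{a_{\kappa+1-m}}{a_\kappa}=m+O_m(\kappa^{-1}),\qquad
\frac{q_{\kappa+2-m}}{q_{\kappa+1}}=2m-1+O_m(\kappa^{-1}).\label{rational}
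\end{equation}
\end{theorem}

Fix $\eta$ as in Lemma \ref{inv}. For a solution, let $i$ be the first index with $\ep_i\le\eta$,
and put $i=\kappa+1$ if there is none.

\begin{proof}
\emph{Step 1: the estimates hold for every solution with $i\le C$.} Put $y_j=L_j^{3/10}$, so that
$y_j-y_{j-1}\asymp\ep_jy_j$. By Lemmas \ref{ratio}, \ref{neigh} and \ref{inv}, these $\kappa+1$
increments are all comparable. Their sum is $1-y_0\asymp1$, so each is $\asymp1/\kappa$. From
$L_0=T\chi\asymp T\sqrt{L_1}$ we get $y_1\asymp T^{3/10}\sqrt{y_1}+1/\kappa$, and hence
$y_1\asymp T^{3/5}+1/\kappa$. Therefore $y_j\asymp n_j/\kappa$ and $\ep_j\asymp1/n_j$. Lemmas
\ref{ratio} and \ref{neigh} now give all the two-sided bounds.

On the lowest $m+1$ plateaus, $\nu$, $w$ and $A$ are constant up to factors $1+O_m(1/\kappa)$.
By (\ref{cons}) these plateaus have a common width $\Delta$ to this accuracy, except that the
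lowest has width $\Delta/2$. By (\ref{peano}), the right side of (\ref{jump}) equals $A\Delta$ to
the same accuracy at each of their steps. This proves (\ref{rational}).

\emph{Step 2: an optimum is a solution.} At $T>0$ we have $h(1)<0$, so a jump of $\gamma$ up to
$\beta$ at $t=1$ could be moved down with gain. Equations (\ref{eqs}) hold at the jumps which are
actually present, and on the plateaus between them.

Suppose that $\gamma$ jumps at $0$. Then $Z(0)>1$, by the argument of Lemma \ref{shape}, or because
$Z(0)=\beta^2$ when $\gamma\equiv\beta$. If the jump is moved to a small $q>0$, the new function
has $h(q)>0$. The derivative of $\cP$ in $q$ is then negative, which contradicts optimality. So
$\gamma=0$ on the lowest plateau, and $h<0$ inside it. Raising $\gamma$ slightly on its upper half
lowers $\cP$. Hence all permitted steps are already in use, and the inequalities (\ref{order})
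are strict.

\emph{Step 3: an optimum has $i\le C$.} Suppose that $j=i-1\ge3$. We transfer one step from the
top to $I_j$. Let $g=a_2-a_1$ on $I_1$, let $g=\theta L_j^{-1/2}$ on the part of $I_j$ where $h<0$,
and let $g=0$ elsewhere. By Lemmas \ref{shape} and \ref{neigh}, $\gamma+g$ is a competitor of
order $\kappa$ if $\theta$ is a small constant. Moreover
\[
\int hg\le-c\,\theta L_j^{3/2},\qquad \|g\|_1\le\theta\sqrt{L_j}+2\sqrt{L_1}.
\]
Lemma \ref{scale} applies along the segment from $\gamma$ to $\gamma+g$. By (\ref{K0}) and
(\ref{s2}), $\log(1-\Gamma(q_{j+1}))$ changes along it by $O(\|g\|_1/\sqrt{L_j})=O(1)$. Hence
$|K|\lesssim\sqrt{L_j}$ on the support of $g$, along the whole segment. Optimality gives
\[
\theta L_j^{3/2}\le C\sqrt{L_j}\,\big(\theta^2L_j+L_1\big).
\]
For small $\theta$ this means $L_j\lesssim L_1$. But $L_j\ge(1-\eta)^{1-j}L_1$ by the definition
of $i$. So $i$ is bounded.

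\emph{Step 4: existence.} For $T>0$ this follows from compactness. Let $T\to0$ at fixed $\kappa$.
By the previous steps $a_1$ stays bounded, $q_1\to1$ and $\beta(1-q_1)^2\to0$. So along a
subsequence the parameters and the value of $\cP$ converge to those of a step function at $T=0$.
Any competitor at $T=0$ is also a competitor at small $T$, with $q_1=1$. The limit is therefore
optimal.
\end{proof}

For a solution at $T>0$, the entropy is
$S=\partial_T\cP=\av{\sigma(u_1)}(q_1)-\chi^2/4$, where $\sigma(m)$ is the entropy of a spin with
mean $m$. At $T=0$ we put $S=-\chi^2/4$, as in \cite{SO}.

\begin{corollary}
For every optimum with $T\le T_0$, the break point and the ratios of block sizes obey
\[
Ta_1\asymp\min(1,T\kappa^{5/3}),\qquad
1-\frac{a_{j+1}}{a_j}\asymp\frac1{j+\kappa T^{3/5}}+\frac1{\kappa+1-j}\quad(1\le j\le\kappa).
\]
Furthermore $-S\asymp\kappa^{-10/3}$ if $T\kappa^{5/3}\le c$, and $S\asymp T^2$ if
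$T\kappa^{5/3}\ge C$.
\end{corollary}

\begin{proof}
Summation of (\ref{laws}) gives $a_j\asymp(\kappa/n_j)^{5/3}(\kappa+1-j)/\kappa$, and the first two
claims follow. We have $\omega\log2\le\sigma(u_1)\lesssim\omega^{3/4}$, so (\ref{s2}) gives
$\av\sigma\asymp1-q_1=T\chi$. This settles the case $T\kappa^{5/3}\le c$. Inequality (\ref{Zlow})
at $q_1+$ gives $\chi^2/4\le(1+\lambda_1)(1-q_1)/2$. For large $T\kappa^{5/3}$ the top plateau is
fine, and $\lambda_1\asymp n_1^{-2}$ is small. Since $\log2>1/2$, we get $S\asymp1-q_1\asymp T^2$.
\end{proof}

In particular $a_2/a_1\to1$ if and only if $T\kappa^{5/3}\to\infty$. At $T=0$, each fixed ratio
$a_{j+1}/a_j$ stays away from $1$ and each fixed $\lambda_{j+1}$ stays away from $0$, however large
$\kappa$ is. The widths $a_j-a_{j+1}$ diverge for $j\ll\kappa^{5/8}$ and vanish for
$j\gg\kappa^{5/8}$.

Optimality was used only to bound $i$. At positive temperature we can do without it.

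\begin{theorem}\label{t2}
Let $0<T\le T_0$.

(a) If $T\kappa^{5/3}\ge C$, every solution satisfies the estimates of Theorem \ref{t1}. All its
plateaus are fine, and $\beta-a_1\asymp\beta$.

(b) If $\kappa\ge C\log(2/T)$, every solution satisfies $0\le\cP-\cP_\infty\lesssim\kappa^{-4}$.
\end{theorem}

\begin{proof}
Since $L_0\ge T^2$, we have $i\lesssim\log(2/T)$. Under either hypothesis, $i\le\kappa/2$. The
increments of $y_j$ with $j\ge i$ are comparable, so each is $O(1/\kappa)$. If $i>1$, then
$\ep_i\asymp1$ by Lemma \ref{neigh}, and thus $T^{3/5}\le y_i\lesssim1/\kappa$. In all cases
\begin{equation}
\ep_jL_j^{3/10}\lesssim1/\kappa\qquad(1\le j\le\kappa+1).\label{all}
\end{equation}
In case (a) it follows that $i=1$, and Step 1 above applies. At $t=q_1-$ we have $\ell=T^2$ and
$Q=(\beta-a_1)u_2\le\beta(\beta-a_1)$. Lemma \ref{nondeg} gives $\beta-a_1\gtrsim\beta$.

For (b), let $\gamma_*$ be an optimum of very high order. By Lemma \ref{shape} and Theorem
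\ref{t1}, $\gamma_*\lesssim(1-t)^{-1/2}$ on $[0,1)$. The function $\cG(t)=\int_{q_1}^th$ vanishes at
all jumps of $\gamma$. By the convexity of $\cP$ \cite{AC1},
\[
\cP(\gamma)-\cP(\gamma_*)\le\frac12\int h\,(\gamma-\gamma_*)\,dt=\frac12\int\cG\,d\gamma_*.
\]
On $I_j$, Lemmas \ref{shape} and \ref{neigh} give $\cG\lesssim\ep_j^4L_j^2$. On $I_1$ we also have
$\cG\le L_1(1-t)$, which we use if $I_1$ is not fine. By (\ref{all}),
$\cG\lesssim\kappa^{-4}(1-t)^{4/5}$ on $[0,q_1]$, and this interval contributes $O(\kappa^{-4})$.

The mass of $d\gamma_*$ on $[q_1,1]$ is at most $\beta$. If $I_1$ is not fine, then on this interval
$\beta\cG\le\beta(1-q_1)^2\le\chi^3\lesssim\kappa^{-5}$. If it is fine, the interval has length
$O(T^2)$, and the Gaussian lower bound gives $Z'\le-\av{u_3^2}/2\le-c\beta^2$ on it. Then
$h\lesssim\lambda_1^2T^2$ and $\beta\cG\lesssim\ep_1^4T^3\lesssim\kappa^{-4}$. Finally let the order
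of $\gamma_*$ tend to infinity.
\end{proof}

\section{Uniqueness above the crossover}

\begin{theorem}\label{t3}
There is $C=C(T_0)$ such that, for $C\kappa^{-5/3}\le T\le T_0$, equations (\ref{eqs}) have exactly
one solution obeying (\ref{order}). It is the optimum. Its Hessian is nonsingular, and it depends
smoothly on $T$.
\end{theorem}

The idea is that a displacement of the steps changes the moments only at relative order $\ep^2$,
while the moments fix the steps through (\ref{cons}). We first need bounds on the linear response
which are uniform in the scale. We write $\ell_t=\ell(t)$ and $[u_1^2]=\ell$.

\begin{lemma}\label{resp}
In the setting of Lemma \ref{scale}, let $T>0$ and $1-\Gamma\asymp\ell$ on $[0,q_1]$. Let $P$ be
$u_1^2$ or the monomial of a moment. For $s\ne t$ and $n=0,1,2$,
\begin{equation}
|\partial_s^nk_P(t,s)|\lesssim[P](t)\,\ell_s^{-1/2-n}\min(1,\ell_s/\ell_t)^{3/2}.\label{kb}
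\end{equation}
Let $g$ be a finite signed measure on $(0,q_1]$ and $G(t)=g((t,q_1])$. Then
$G=Y+\int_t^{q_1}R\,ds$, with functions $Y,R$ such that
\begin{equation}
\int_0^{q_1}\ell^{-1/2}\left(Y^2+\ell^2R^2\right)dt\lesssim\cH(g).\label{coer}
\end{equation}
\end{lemma}

\begin{proof}
We first show that $1-F^s(r,x)\lesssim\ell_s/\ell_r$. We may assume that $\ell_s\le\ell_r/2$. Put
$r'=r+\ell_r/2$. The function $1-F^s$ is even, and it is nonincreasing in $|x|$ by the maximum
principle for $F_x^s$. The Gaussian upper bound and (\ref{s3}) give
\[
1-F^s(r,x)\lesssim\ell_r^{-1/2}\int_{|x'|\le\sqrt{\ell_r}}(1-F^s)(r',x')\,dx'
\lesssim\ell_r^{-1}\av{1-F^s}(r')\asymp\ell_s/\ell_r.
\]
Replace $P=u_1^2$ by $-\omega$, which has the same kernel. Then $|P|\lesssim[P]\omega/\ell$ in all
cases. Parabolic regularity and It\^o's isometry yield, for $r\le t$,
\[
|\partial_x^i\psi(r,\cdot)|\lesssim[P](t)\,\ell_r^{-1-i/2},\qquad
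\int_0^r\av{\psi_x^2}\le\av{\psi^2}(r)\lesssim[P](t)^2/\ell_r.
\]
The functions $1-F^s$, $\partial_sF^s$ and $\partial_s^2F^s$ are of the same type, with terminal
values $\omega$, $u_2^2$ and $u_3^2-2\gamma u_2^3$. They obey these bounds with $\ell_s^{1-n}$ in
place of $[P](t)$. Every monomial in $u_2,u_3,\dots$, also of degree one, obeys (\ref{size}) in
mean absolute value.

For a moment and $s>t$, we obtain (\ref{kb}) by inserting these bounds in (\ref{k}), using the
Cauchy-Schwarz inequality and $\gamma(r)\lesssim\ell_{s\wedge t}^{-1/2}$ in the integral. For
$s<t$ we have $k_P(t,0)=0$, and It\^o's formula gives
\begin{align*}
\partial_sk_P&=\av{u_2\psi_{xx}}+\frac12\int_0^s\gamma\av{\psi_x\partial_sF_x^s}\,dr,\\
\partial_s^2k_P&=\av{u_3\psi_{xxx}-3\gamma u_2^2\psi_{xx}}
+\frac12\int_0^s\gamma\av{\psi_x\partial_s^2F_x^s}\,dr.
\end{align*}
These are bounded in the same way. The case $P=u_1^2$, $s>t$ follows by symmetry, because
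$\partial_s^nK(t,s)$ is the response of $\Gamma^{(n)}(s)$ to a variation at the earlier time $t$.

For (\ref{coer}) we use $m=u_1$ as the space variable. It\^o's formula for two solutions of
$\cL F=0$ gives
\[
\av{F_x^sF_x^t/u_2}'+\gamma\av{F_x^sF_x^t}=\av{u_2^3F^s_{mm}F^t_{mm}}.
\]
The function in the first average is bounded, since $|F_x|\le2u_2$. Integration from $0$ to
$s\wedge t$ turns the left side into $2K(s,t)$. Hence
\[
\cH(g)=2\int_0^{q_1}\av{u_2^3\xi^2}\,dt,\qquad
\xi(t,m)=\frac12\int_{(t,q_1]}F^s_{mm}\,g(ds).
\]
In these variables $\cL=\partial_t+\frac12u_2^2\partial_m^2$, so
$\xi_t+\frac12(u_2^2\xi)_{mm}=-g$. Test this equation against
$\zeta=t^{-1/2}\zeta_0(m/\sqrt t)$, where $\zeta_0$ is a smooth probability density supported in
$[-\frac12,\frac12]$. We get $g=-Y'+R$ with
\[
Y=\int\zeta\xi\,dm,\qquad R=\int\left(\zeta_t-\tfrac12u_2^2\zeta_{mm}\right)\xi\,dm.
\]
By (\ref{s1}) and (\ref{s3}), $\ell^{-1/2}(Y^2+t^2\ell^2R^2)\lesssim\av{u_2^3\xi^2}$. To remove the
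factor $t^2$, let $b=\min(q_1,1/4)$. On $[0,b]$ replace $Y$ by $Y+\int_t^bR$ and $R$ by $0$, and
apply Hardy's inequality.
\end{proof}

Let $c_P(t)$ be the jump of $k_P(t,\cdot)$ at $s=t$. From (\ref{k}), $c_P=0$ for $P=u_1^2$ and
$c_P=2w$ for $P=u_2^2$. In general $|c_P|\lesssim[P]\ell^{-1/2}$. Integration by parts, followed by
(\ref{kb}), (\ref{coer}) and the Cauchy-Schwarz inequality, gives
\begin{equation}
\int k_P\,g(ds)=c_PG(t)+\int\partial_sk_P\,G\,ds
=c_PY(t)+O\big([P]\,\ell_t^{-3/4}\sqrt{\cH(g)}\big).\label{rep}
\end{equation}

\begin{proof}[Proof of Theorem \ref{t3}]
By Theorem \ref{t2}(a), every solution has $\ep_j\asymp1/n_j$ and $J_j\asymp1/\kappa$. The function
$\ep(t)=\kappa^{-1}\ell^{-3/10}$ is comparable to $\ep_j$ on $I_j$, and $\ep_1$ is as small as we
wish. We let $\delta$ stand for one of two operations:
\begin{itemize}
\item[(A)] the derivative at a solution in a direction which preserves (\ref{eqs}) to first order;
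\item[(B)] at $T=T_0$, the difference between two solutions $\tilde\gamma$ and $\gamma$, where
$\tilde q_1\ge q_1$.
\end{itemize}
We show that $\delta$ vanishes in both cases. Functions of $t$ are varied at fixed $t<q_1$, away
from the steps. Let $D$ be the least number such that
\begin{equation}
|\delta q_j|\le DL_j\ep_j,\qquad|\delta\Delta_j|\le DL_j\ep_j^2,\qquad
|\delta\av P|\le D[P]\ep\label{D}
\end{equation}
for all $j$ and for the finitely many moments used in the proof of (\ref{cons}), including those in
the remainders.

\emph{Step 1: variation of the recursion.} Moments are Lipschitz with constant $O([P]/\ell)$. So
at a fixed value of the plateau coordinate $s$ they vary by $O(D[P]\ep)$. The last equation in
(\ref{ends}) expresses $a_j$ as a ratio of averages of moments, which gives
$|\delta a_j|\lesssim D\ep_jL_j^{-1/2}$. Thus $\Delta_j$, $a_j$ and the moments all vary by
$O(D\ep_j)$ relative to their natural sizes.

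In the proof of (\ref{cons}), write the Taylor remainders in integral form and express $Z'$
through (\ref{peano}). Each error $O(\Delta^k)$ is then $\Delta^k$ times a bounded expression in
the quantities just listed. This expression is built by averaging over $s$ and by smooth
operations whose denominators are bounded below. Its variation is therefore $O(D\ep_j)$. So the
two errors in (\ref{cons}) vary by $O(D\ep_j^3)$ and $O(D\ep_\kappa^2)$. Summation gives a number
$\mu$ with
\begin{equation}
\delta\log J_j=\mu+O(D\ep_j^2)\qquad(1\le j\le\kappa+1).\label{dJ}
\end{equation}
In the same way, (\ref{peano}) shows that $h^{(k)}$ varies by $O(D\ell^{1-k}\ep^{4-k})$ at fixed
$s$. The passage to fixed $t$ adds $O(D\ell\ep)$ times the bound on $h^{(k+1)}$. Hence
\begin{equation}
|\delta h|\lesssim D\ell\ep^3,\qquad|\delta Z|\lesssim D\ep^2.\label{dh}
\end{equation}

\emph{Step 2: an improved bound on the moments.} We claim that
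\begin{equation}
|\delta\av P|\lesssim D[P]\ep^2,\qquad|\delta q_1|\lesssim DL_1\ep_1^2.\label{gain}
\end{equation}

In case (A), $g=\delta\gamma$ is a measure with an atom $-(a_{j-1}-a_j)\delta q_j$ at $q_j$. Write
$g=g_0+g_1$, where $g_0$ has the tail function $G_0=\delta Z/2w$ on $[0,q_1)$. Since
$\delta Z=(\delta h)'$, we may integrate by parts on either side of $s=t$. By (\ref{kb}) and
(\ref{dh}), and because $\ep^3\propto\ell^{-9/10}$,
\[
\int\partial_sk_P\,G_0\,ds=O(D[P]\ep^3).
\]
Apply the first form of (\ref{rep}) with $P=u_1^2$ and with $P=u_2^2$. It shows that $r=Kg_1$
satisfies $|r|\lesssim D\ell\ep^3$ and $|r'|\lesssim D\ep^3$. With $Y,R$ belonging to $g_1$,
\[
\cH(g_1)=\int(r'Y+rR)\,dt\lesssim D\sqrt{\cH(g_1)}\,\Big(\int\ell^{1/2}\ep^6dt\Big)^{1/2}.
\]
The last integral is $O(\kappa^{-5}\ep_1)$, so $\ell^{-3/4}\sqrt{\cH(g_1)}\lesssim D\ep^{5/2}$. The
second form of (\ref{rep}) with $P=u_2^2$ now gives $|Y|\lesssim D\ell^{1/2}\ep^{5/2}$. Applied to
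a general $P$, it gives the first bound in (\ref{gain}). The second follows from
$(\beta-a_1)\delta q_1=-(G_0+Y)(q_1-)$.

In case (B), $\ell\asymp1$ and $\ep\asymp1/\kappa$. Lemma \ref{resp} applies, with endpoint
$\tilde q_1$, along the whole segment from $\gamma$ to $\tilde\gamma$. Integrating (\ref{coer})
along it, with $g=\tilde\gamma-\gamma$, gives
\[
\|G\|_2^2\lesssim\int g\,\delta h\,dt=\int_0^{\tilde q_1}G\,\delta Z\,dt.
\]
On $[0,q_1]$ we use (\ref{dh}). The interval $[q_1,\tilde q_1]$ has length $O(D/\kappa)$. On it
$G\le0$, $Z$ is nonincreasing and $|\tilde Z'|\lesssim1/\kappa$, so $\delta Z\ge-CD\kappa^{-2}$.
Therefore $\|G\|_2\lesssim D\kappa^{-2}$. Now integrate the first form of (\ref{rep}) along the
segment. For $P=u_2^2$ it gives $|G|\lesssim D\kappa^{-2}$ on $[0,q_1]$, and for general $P$ it then
gives the first bound in (\ref{gain}). The second follows from
$|G(q_1)|\ge(\beta-\tilde a_1)\delta q_1$.

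\emph{Step 3: contraction.} We have $\nu\asymp1/(\kappa\ell\ep)$, so (\ref{gain}) gives
$\int|\delta\nu|\,dt\lesssim D\ep_1/\kappa$. Vary the identity
$\sum_{k<j}J_k=\int_{q_j}^{q_1}\nu\,dt$. By (\ref{dJ}), (\ref{gain}) and
$\sum_k\ep_k^2\lesssim\ep_1$,
\[
\mu\sum_{k<j}J_k=-\nu(q_j)\,\delta q_j+O(D\ep_1/\kappa).
\]
In case (B), the factors $J_k$ and $\nu(q_j)$ are replaced by mean values of the same order. For
$j=\kappa+2$ we have $\delta q_j=0$, which gives $|\mu|\lesssim D\ep_1/\kappa$. For the other $j$ we
then get $|\delta q_j|\lesssim\ep_1DL_j\ep_j$. Since $J_j/\Delta_j$ is the average of $\nu$ over
$I_j$, this and (\ref{dJ}) give $|\delta\Delta_j|\lesssim\ep_1DL_j\ep_j^2$.

All three bounds in (\ref{D}) thus hold with $C\ep_1D$ in place of $D$. For small $\ep_1$ this
forces $D=0$, and so all $\delta q_j$ and $\delta a_j$ vanish.

\emph{Step 4: continuation.} Fix $\kappa$. For $C\kappa^{-5/3}\le T\le T_0$, Theorem \ref{t2}(a)
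confines all solutions to a compact subset of the open region (\ref{order}). By case (A), each is a
nondegenerate zero of the gradient of $\cP$. The implicit function theorem shows that their number
does not depend on $T$, and that they vary smoothly. At $T=T_0$ there is at most one solution by
case (B), and at least one by Theorem \ref{t1}.
\end{proof}

\section{Conclusion}

For the zero-field SK-model at $T\le T_0<1$, the variable $T\kappa^{5/3}$ decides the character of
the finite-step theory. When it is large, there is one strictly ordered root, its upper levels are
closely spaced, and its entropy is positive. When it is small, the optimum has a discrete upper
spectrum, a replicon instability of order one and a negative entropy. The exponent arises because
the levels are distributed with density $\nu\asymp(1-q)^{-7/10}$. The top plateau therefore has
$1-q\sim\kappa^{-10/3}$, unless the thermal scale $T^2$ is larger.

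Below the crossover, a bounded number of plateaus at the top of an optimum lie outside the range of
the recursion (\ref{cons}). For this reason we have not proved uniqueness there, in particular at
$T=0$, nor that the upper ratios $a_{j+1}/a_j$ converge as $\kappa\to\infty$. A uniqueness theorem
for this boundary layer is the natural next step.

\end{document}
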